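# The Hardest Shape for Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In location estimation, we observe $n$ i.i.d. samples from a known density that has been shifted by an unknown amount. For every density, Gupta, Lee, Price and Valiant constructed a point estimator with optimal error at confidence $1-\delta$, and a confidence interval with optimal mean squared width. We ask which density of a given variance is hardest for these estimators. In general it is not the Gaussian, but no density is harder than the Gaussian by more than a factor of $1+O(n^{-2})$. This needs no smoothness and no moment beyond the second. For every fixed $\delta$, we find the exact coefficient of $n^{-2}$ under both criteria. At all customary confidence levels, a Gaussian restricted to a lattice attains the coefficient for point estimation. For confidence intervals, it is approached by smooth densities whose kurtosis is slightly perturbed.

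## 1 Introduction

Suppose we know a density $f$, observe $n$ i.i.d. samples from $f(x-\mu)$, and must locate $\mu$ with failure probability at most $\delta$. Gupta, Lee, Price and Valiant [GLPV23] solved this problem optimally under two criteria. Their estimators determine three quantities:

- $\delta_n(f,\epsilon)$, the minimax probability of missing $\mu$ by more than $\epsilon$;
- $\epsilon_n^*(f,\delta)=\inf\{\epsilon:\delta_n(f,\epsilon)\le\delta\}$, the minimax error;
- $R_n^*(f,\delta)$, the minimax mean squared width of an interval with coverage at least $1-\delta$.

How large can these be when $f$ has variance $\sigma^2$?

Write $\phi,\Phi$ for the standard normal density and distribution function, and let $z=\Phi^{-1}(1-\delta/2)$. The Gaussian has $\epsilon_n^*=\sigma z/\sqrt n$ and $R_n^*=4\sigma^2z^2/n$. Classical theory suggests that this is the worst case, since the Gaussian minimizes Fisher information at a given variance.

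That argument fixes $f$ before sending $n$ to infinity, and convergence to the Fisher information rate is not uniform in $f$ [GLPV22]. The hardest shape may depend on $n$, with heavy tails or with structure at the scale of the estimation error. The central limit theorem does not settle the question either, because it is not uniform over densities of a given variance.

In this work, we determine the worst case up to a relative error of $o(n^{-2})$.

### 1.1 Our results and techniques

**The hardest shape for point estimation.** Define

$$\vartheta(b)=\frac{4z^2}{\pi^2}\sum_{j\ge1}\frac{e^{-\pi^2j^2b^2/(2z^2)}}{j^2},\qquad C(z)=\max_{b\ge0}\left\{\frac{|z^2-3|}{\sqrt{24}}\,b-b^2+\vartheta(b)\right\}.$$

**Theorem 1.1.** *For every fixed $\delta\in(0,1)$, as $n\to\infty$,*

$$\sup_{\operatorname{Var}f\le\sigma^2}\epsilon_n^*(f,\delta)^2=\frac{\sigma^2z^2}{n}\left(1+\frac{C(z)+o(1)}{n^2}\right).$$

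*Moreover $C(z)\ge 2z^2/3$, with equality if and only if $|z^2-3|\le z\sqrt{192/\pi}$.*

The equality case covers all $\delta\in[10^{-15},0.7]$. In this range, the worst case is attained, to the stated precision, by a Gaussian *comb*: narrow spikes with Gaussian weights, spaced at twice the estimation error. At 95% confidence, the worst-case error exceeds the Gaussian one by a factor of about $1+1.28/n^2$.

**The hardest shape for confidence intervals.** A comb is easy for an interval of variable width, which can start and end at spikes. The term $\vartheta$ accordingly disappears, leaving

$$C_0(z)=\max_{b\ge0}\left\{\frac{|z^2-3|}{\sqrt{24}}\,b-b^2\right\}=\frac{(z^2-3)^2}{96}.$$

**Theorem 1.2.** *For every fixed $\delta\in(0,1)$, as $n\to\infty$,*

$$\sup_{\operatorname{Var}f\le\sigma^2}R_n^*(f,\delta)=\frac{4\sigma^2z^2}{n}\left(1+\frac{C_0(z)+o(1)}{n^2}\right).$$

The $o(1)$ terms depend only on $n$ and $\delta$. We do not make them explicit, and we do not treat $\delta$ shrinking with $n$.

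**An exact reduction to testing.** For a law $P$ with translate $P_t$, let $\mathrm{Err}_n(P,t)=1-\mathrm{TV}(P^{\otimes n},P_t^{\otimes n})$. This is the smallest sum of the two error probabilities in testing $P$ against $P_t$. For an individual shape, two-point lower bounds can be very loose [CV25]. In the worst case they are exact.

**Theorem 1.3.** *For all $n\ge1$ and $\epsilon,\sigma>0$,*

$$\sup_{\operatorname{Var}f<\sigma^2}\delta_n(f,\epsilon)=\sup_{\operatorname{Var}P<\sigma^2}\mathrm{Err}_n(P,2\epsilon).$$

The proof replaces $f$ by a law with no larger variance and with exponential tails, which is why no higher moments are needed. We then write the testing error as a Fourier integral. At low frequencies, excess kurtosis adds to the error linearly, while the information it carries subtracts quadratically. This trade-off gives $C_0$. High frequencies matter only for laws that nearly lie on a lattice, and they give $\vartheta$.

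## 2 Related work

For squared error, the sample mean shows that the Gaussian is hardest at every $n$, and for $n\ge3$ it is the only hardest shape [KLR65]. For high-probability error, the smoothed Fisher information theory [GLPV22; GLP23] gives guarantees with $\sqrt{2\log(2/\delta)}$ in place of $z$. At 95% confidence this is $2.72$ against $1.96$.

Mean estimators also apply to our problem. Catoni [Cat12] obtained the same leading constant from a variance bound alone, and van Parys and Zwart [PZ26] found the optimal large-deviation exponent for unknown shapes. Recent nonasymptotic intervals reach the quantile $z$ to first order, given a bound on a moment beyond the second [DGG25; RM26].

The closest work is that of Shamai and Verdú [SV92]. They found the worst power-constrained noise for binary detection from *one* observation, and showed that it has lattice structure. Along the way, we solve the $n$-observation version of their problem to order $n^{-2}$. In differential privacy, Gaussian noise is optimal to first order for the Kullback–Leibler divergence under small shifts [AAC+23]. We know of no earlier result giving the $n^{-2}$ rate.

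Three of our tools are borrowed. Converting a monotone test into a fixed-width interval is due to Huber [Hub68]. The recurrence in Lemma 3.1 is the one Awan and Vadhan [AV23] use to construct canonical noise distributions. Lemma A.2 is a finite-difference form of Stein's identity.

From [GLPV23, Theorems 1.2, 4.3 and 4.6 and their proofs] we use the following.

**Fact 2.1.** *A deterministic equivariant estimator attains $\delta_n(f,\epsilon)$. The value $R_n^*(f,\delta)$ is unchanged by restricting to randomized equivariant intervals. The failure probability of an equivariant interval equals the expected mass that the normalized likelihood puts outside it.*

## 3 The hardest shape for point estimation

Section 3.1 reduces estimation to testing. Section 3.2 expands the testing error and deduces Theorem 1.1. Throughout, $N$ is standard normal and $H_k$ is the monic Hermite polynomial of degree $k$, so $H_k=xH_{k-1}-H_{k-1}'$ and $\mathbb EH_3(N)^2=6$. Positive constants $c,K$ may change between lines.

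### 3.1 Reduction to a two-point test

Fix $t>0$. Call a density *tame* if it is positive and $f(x-t)/f(x)$ is bounded away from $0$ and $\infty$. Every density of variance below $\sigma^2$ is a total variation limit of tame densities of variance below $\sigma^2$: truncate its height and support, renormalize, and mix in a little Laplace noise. Also, $\delta_n(\cdot,\epsilon)$ is $n$-Lipschitz in total variation. It therefore suffices to give an estimator for tame densities.

---

**Algorithm 1** A monotone estimator with accuracy $t/2$

Input: a tame density with distribution function $F$, and samples $x_1,\dots,x_n$.

1. Let $T_0(u)=F(F^{-1}(u)-t)$ on $[0,1]$, and let $T$ be its greatest convex minorant.
2. Let $S(\theta)=\sum_i\log T'(F(x_i-\theta))$, where $T'$ is the right derivative.
3. Return $t/2+\sup\{\theta:S(\theta)>0\}$.

---

By tameness, $T$ is an increasing bijection of $[0,1]$ with slopes bounded away from $0$ and $\infty$. It satisfies $T(u)<u$ on $(0,1)$. Thus $S$ is nonincreasing and takes both signs, so the output is well defined.

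**Lemma 3.1.** *Let $X$ have a tame density $f$. There is a random variable $\tilde X$, with law $\tilde P$, such that:*

1. *$\tilde X$ lies between $0$ and $X$.*
2. *$\delta_n(f,t/2)\le\mathrm{Err}_n(\tilde P,t)$ for every $n$.*
3. *If $\mathbb EX^2\le1$ and $t\le1$, then $\Pr(|\tilde X|>x)\le Ke^{-cx}$ for absolute constants $c,K$.*

*Proof.* Writing $T^k$ for iterates, define

$$\tilde F(x)=T^{-k}(F(x-kt))\qquad\text{for }x\in[kt,(k+1)t),\ k\in\mathbb Z.$$

Since $T(F(t))\le F(0)$, this right-continuous function is nondecreasing. Its limits are $0$ and $1$ because $T$ has no interior fixed point. It satisfies

$$\tilde F(x-t)=T(\tilde F(x)).\tag{1}$$

Iterating $F(x-t)\ge T(F(x))$ shows that $\tilde F\ge F$ on $[0,\infty)$ and $\tilde F\le F$ on $(-\infty,0)$. Hence the quantile coupling $\tilde X=\tilde F^{-1}(F(X))$ satisfies part 1.

Let $U$ be uniform on $[0,1]$ and let $U'$ have distribution function $T$. The variable $F(X+t)$ has distribution function $T_0$. Each set $\{T'\le a\}$ is an initial interval. At its right endpoint $T=T_0$, because $T$ is locally affine wherever $T<T_0$. So $T'(F(X+t))$ has the law of $T'(U')$.

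Algorithm 1 fails only if $S(\mu)>0$ or $S(\mu-t)\le0$. Its failure probability is therefore at most

$$\Pr\Big(\sum_i\log T'(U_i)>0\Big)+\Pr\Big(\sum_i\log T'(U_i')\le0\Big).$$

This is the optimal total error for testing $U$ against $U'$ from $n$ samples. By (1), the map $\tilde F^{-1}$ sends these two laws to $\tilde P$ and $\tilde P_t$. Data processing gives part 2.

For part 3, Chebyshev's inequality gives $\tilde F(-2)\le1/4$ and $\tilde F(2)\ge3/4$. Take $k=\lceil4/t\rceil$, so that $4\le kt\le5$. By (1), $T^k(u)\le u/3$ at $u=\tilde F(2)$. By convexity the same holds for all smaller $u$. Thus $\tilde F(2-5j)\le3^{-j}$ for $j\ge0$. For the right tail, argue in the same way with the convex map $u\mapsto1-T^{-1}(1-u)$. $\square$

*Proof of Theorem 1.3.* Applying Lemma 3.1 to centered tame densities gives "$\le$". Conversely, a deterministic equivariant estimator equals $\epsilon$ only on a null set. Hence

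$$\Pr\nolimits_{0}(|\hat\mu|>\epsilon)=\Pr\nolimits_0(\hat\mu\ge\epsilon)+\Pr\nolimits_{2\epsilon}(\hat\mu<\epsilon),$$

and Fact 2.1 gives

$$\delta_n(f,\epsilon)\ge\mathrm{Err}_n(f,2\epsilon).\tag{2}$$

Any law acquires a density after convolution with an arbitrarily narrow Gaussian, and convolution cannot decrease $\mathrm{Err}_n$. $\square$

### 3.2 Expansion of the testing error

Call a sequence $(P_n,z_n)$ *standard* if $z_n\to z$, each $P_n$ has mean $0$ and variance $1$, and $\sup_n\int e^{c|x|}\,dP_n<\infty$ for some $c>0$. The index $n$ may run over a subsequence. Put $t=2z_n/\sqrt n$, and define $\Delta_n$ by

$$\mathrm{Err}_n(P_n,t)=2\Phi(-z_n)+\frac{z\phi(z)}{n^2}\Delta_n.$$

Call the sequence *nonlattice* if its characteristic functions satisfy $\limsup_n|\hat P_n(2\pi j/t)|<1$ for every integer $j\ge1$. The next two propositions are proved in Appendix A.

**Proposition 3.2.** *Every standard sequence has $\limsup\Delta_n\le C(z)$. Every nonlattice standard sequence has $\limsup\Delta_n\le C_0(z)$.*

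**Proposition 3.3.** *Let $z_n\to z$. Let $q$ be even, smooth and compactly supported, with $\mathbb Eq''(N)=0$. Put $b=(\mathbb Eq'(N)^2)^{1/2}$ and $k=\mathbb E[q'(N)H_3(N)]$. Let $P_n$ be proportional to*

$$\exp(-a_nx^2/2+q(x)/n),$$

*either as a density or as a mass function on $t(\mathbb Z+\frac12)$. Some $a_n=1+O(n^{-2})$ makes the sequence standard. Then $\Delta_n$ tends to $k(z^2-3)/12-b^2$ for the density, and to this value plus $\vartheta(b)$ for the mass function. As $q$ varies, these limits come arbitrarily close to $C_0(z)$ and $C(z)$, respectively.*

For the rest of Sections 3 and 4, we scale to $\sigma=1$. Scaling also lets us replace the constraint $\operatorname{Var}f\le1$ by $\operatorname{Var}f<1$. For a constant $\gamma$, set $z_n=z\sqrt{1+\gamma/n^2}$ and $t=2z_n/\sqrt n$, so that

$$2\Phi(-z_n)=\delta-\frac{z\phi(z)}{n^2}(\gamma+o(1)).\tag{3}$$

**Lemma 3.4.** *Suppose that, along a subsequence, centered tame densities $f_n$ of variance below $1$ satisfy $\delta_n(f_n,t/2)>\delta$. Then $\gamma\le C(z)$. If $\gamma>C_0(z)$, there are an integer $j\ge1$ and a further subsequence along which samples from $f_n$ satisfy*

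$$\sqrt n\,\bar X\Rightarrow N\qquad\text{and}\qquad|\mathbb Ee^{2\pi ijX/t}|\to1.$$

*Proof.* Take $\tilde X$ from Lemma 3.1, with variance $\sigma_n^2\le1$. Its third absolute moments are bounded. If $\sigma_n$ had a limit point below $1$, the central limit theorem would make the total error of the sample-mean test smaller than $\delta$. This contradicts Lemma 3.1(2), so $\sigma_n\to1$.

The standardized laws of $\tilde X$, with parameters $z_n/\sigma_n$, thus form a standard sequence, and

$$\delta<2\Phi(-z_n/\sigma_n)+z\phi(z)\Delta_n/n^2.\tag{4}$$

By (3), $\liminf\Delta_n\ge\gamma$. Proposition 3.2 gives $\gamma\le C(z)$. If $\gamma>C_0(z)$, it also gives some $j$ with $|\mathbb Ee^{2\pi ij\tilde X/t}|\to1$ along a subsequence.

Since $\Delta_n$ is bounded above, (4) forces $1-\sigma_n^2=O(n^{-2})$. Lemma 3.1(1) now yields

$$\mathbb E(X-\tilde X)^2\le\mathbb EX^2-\mathbb E\tilde X^2=O(n^{-2})=o(t^2).$$

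Both the central limit theorem and the characteristic function limit therefore pass from $\tilde X$ to $X$. $\square$

*Proof of Theorem 1.1.* Lemma 3.4 and tame approximation give the upper bound.

For $\gamma<C(z)$, choose a lattice sequence in Proposition 3.3 with $\lim\Delta_n>\gamma$. By (3), its testing error eventually exceeds $\delta$. Convolve it with a Gaussian of variance $n^{-3}$. By (2), the resulting density has $\epsilon_n^*\ge z_n/\sqrt n$. Rescaling to variance $1$ gives the lower bound.

Finally, $\vartheta(0)=2z^2/3$. By Poisson summation, the function maximized in $C(z)$ has derivative

$$\frac{|z^2-3|}{\sqrt{24}}-2b\sum_{j\in\mathbb Z}e^{-\pi^2j^2b^2/(2z^2)}=\frac{|z^2-3|}{\sqrt{24}}-2z\sqrt{\frac2\pi}\sum_{j\in\mathbb Z}e^{-2z^2j^2/b^2}.$$

This decreases in $b>0$. So $b=0$ is optimal exactly when $|z^2-3|\le z\sqrt{192/\pi}$, and in that case we can take $q=0$. $\square$

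## 4 The hardest shape for confidence intervals

We now prove Theorem 1.2. Section 4.1 shows that any shape exceeding the coefficient $C_0$ for fixed widths admits a much better interval. Section 4.2 shows that varying the width gains almost nothing on the smooth examples.

### 4.1 The upper bound

Fix $\gamma>C_0(z)$. Suppose that $R_n^*(f_n,\delta)>t^2$ along a subsequence, with $\operatorname{Var}f_n<1$. Then $\delta_n(f_n,t/2)>\delta$, since otherwise an interval of fixed width $t$ would be valid.

Choose tame approximations within total variation $n^{-2}$ that retain this inequality and the variance bound. Translate each pair so that the approximation is centered, and apply Lemma 3.4. Limits of probabilities for $n$ samples transfer from the approximations to $f_n$.

Put $\rho=t/j$. The empirical average of $e^{2\pi ix/\rho}$ has standard deviation at most $n^{-1/2}$, and its mean has modulus tending to $1$. Its argument therefore determines $\mu$ modulo $\rho$ with error $O_P(\rho/\sqrt n)=O_P(1/n)$. We obtain a data-dependent coset $\mathcal L$ of $\rho\mathbb Z$ that passes within $n^{-3/4}$ of $\mu$ with probability $1-o(1)$.

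Choose $k\in\{j,j+1\}$ by a fair coin. The window $[\bar x-k\rho/2,\bar x+k\rho/2)$ contains exactly $k$ points of $\mathcal L$. Output their convex hull, enlarged by $n^{-3/4}$ on each side.

This interval has width $(k-1)\rho+2n^{-3/4}$. Its failure probability is at most

$$\Phi(-z)+\Phi(-z(1+1/j))+o(1),$$

and its mean squared width is

$$\frac{1+(1-1/j)^2+o(1)}2\,t^2.$$

These are eventually below $\delta$ and $t^2$, respectively, a contradiction. $\square$

### 4.2 The lower bound

Let $f_n$ be a density from Proposition 3.3 with $z_n=z$, and take $\mu=0$. In the coordinate $y=\sqrt n(\theta-\bar x)$, the log-likelihood is, up to a constant,

$$-a_ny^2/2+\Psi(y),\qquad\Psi(y)=\frac1n\sum_iq(x_i-\bar x-y/\sqrt n).$$

Put $m=\Psi'(0)=O(n^{-1/2})$ and

$$\kappa=\frac1n\left(\Big|\frac1n\sum_iq''(x_i)\Big|+\min(1,|\bar x|)+n^{-1/2}\right).$$

Always $\kappa=O(1/n)$. Since $\mathbb E_{f_n}q''=O(1/n)$, we also have $\mathbb E\kappa^2=O(n^{-3})$.

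The function $q''$ is bounded and Lipschitz, so $|\Psi''(y)|\le K\min\{1/n,\kappa(1+|y|)\}$. Exponentiating and normalizing shows that the normalized likelihood $p$ is within $K\kappa$ of $\phi(\cdot-m)$, in both supremum norm and $L^1$.

Let $\lambda=4z/\phi(z)$. For an interval with center $m+y$ and half-width $w\ge0$, define

$$J(y,w)=4w^2+\lambda\Big(1-\int_{m+y-w}^{m+y+w}p\Big).$$

Let $J_0$ be the same expression with $\phi(\cdot-m)$ in place of $p$. The function $J_0(0,w)=4w^2+2\lambda\Phi(-w)$ has second derivative at least $8$ and is minimized at $w=z$. For each $w>0$, $J_0$ strictly increases with $|y|$ and has positive second derivative in $y$ at $0$. Writing $\eta=\min(1,|y|+|w-z|)$, we get

$$J_0(y,w)-J_0(0,z)\ge c\eta^2.$$

The two bounds on $p$ show that $J-J_0$ changes by at most $K\kappa\eta$ between these points. Hence $J(y,w)\ge J(0,z)-K\kappa^2$ for every interval.

The choice $(0,z)$ is an equivariant interval of fixed width $2z/\sqrt n$. Taking expectations and using Fact 2.1 and (2),

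$$nR_n^*(f_n,\delta)+\lambda\delta\ge4z^2+\lambda\,\mathrm{Err}_n(f_n,2z/\sqrt n)-O(n^{-3}).$$

That is, $nR_n^*\ge4z^2(1+\Delta_n/n^2)-O(n^{-3})$. Proposition 3.3 completes the proof of Theorem 1.2. $\square$

## A Missing details from Section 3

Fix a standard sequence and put $\epsilon=t/2$. Let $X\sim P_n$, let $B$ be an independent random sign, and set

$$Z=X+B\epsilon,\qquad\tau=\mathbb E[B\mid Z].$$

The laws $P_\pm$ of $X\pm\epsilon$ have densities $1\pm\tau$ with respect to the law of $Z$. For Gaussian $X$, $\tau$ equals $\tau_0=\tanh(\epsilon Z)$. We measure the departure from this case by

$$r=(\tau-\tau_0)/\epsilon,\qquad G=\mathbb Er^2,\qquad\Gamma=G+n^{-2},\qquad h_k=\mathbb EH_k(X).$$

For real $\omega$, write $s=\frac12+i\omega$ and $v=\omega^2+\frac14$. Let

$$g_\omega(\tau)=(1+\tau)^s(1-\tau)^{1-s},\qquad M(\omega)=\mathbb Eg_\omega(\tau).$$

The standard identity $\min(a,b)=\frac1{2\pi}\int a^sb^{1-s}\,d\omega/v$, for $a,b\ge0$, gives

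$$\mathrm{Err}_n(P_n,t)=\frac1{2\pi}\int_{\mathbb R}M(\omega)^n\,\frac{d\omega}v.\tag{5}$$

In the Gaussian case, $M$ equals $M_0=e^{-t^2v/2}$ and the integral equals $2\Phi(-z_n)$.

### A.1 Hard laws are nearly Gaussian

**Lemma A.1.** *If $\Delta_n\ge0$ throughout the sequence, then $G\to0$.*

*Proof.* Since $\mathrm{Err}_n\le M(0)^n\le(1-\mathbb E\tau^2/2)^n$, we have $\mathbb E\tau^2=O(1/n)$, and so $G=O(1)$. From $\mathbb E\tau=0$ and $\mathbb E[Z\tau]=\epsilon$, both $\mathbb Er$ and $\mathbb E[Zr]$ are $O(1/n)$. Consequently

$$\mathbb E_\pm r=\pm\epsilon G+O(1/n),\qquad\mathbb E_\pm r^2\le2G,\qquad\mathbb E_\pm[Zr]\to0.$$

The last limit uses $\mathbb E[\tau^2Z^2]\to0$.

Suppose $G\to G_\infty>0$ along a subsequence. Put $A=n^{-1/2}\sum Z_i$ and $V=n^{-1/2}\sum r(Z_i)$. Under $P_\pm$, along a further subsequence, $A\Rightarrow N\pm z$ and $V\Rightarrow V_\pm$, where $\mathbb EV_\pm=\pm zG_\infty$.

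These limits are independent. Indeed, $|e^{iy}-1-iy|\le2|y|^{3/2}$ and Hölder's inequality give

$$n\,\mathbb E_\pm\big[(e^{iaZ/\sqrt n}-1)(e^{ibr/\sqrt n}-1)\big]=-ab\,\mathbb E_\pm[Zr]+o(1)\to0,$$

so the joint characteristic function factors in the limit.

The test using the sign of $A+\eta V$ therefore has limiting total error

$$\mathbb E\Phi(-z-\eta V_+)+\mathbb E\Phi(-z+\eta V_-).$$

At $\eta=0$ this equals $2\Phi(-z)$ and has derivative $-2z\phi(z)G_\infty<0$. A small $\eta>0$ contradicts $\Delta_n\ge0$. $\square$

Through Section A.3, we assume only that $G\to0$. This implies $\mathbb E\tau^2=O(1/n)$. Let $\mathcal O=Z\bmod t$, which is a function of $X$ alone.

**Lemma A.2.** *For each $k\ge1$,*

$$h_k=-\mathbb E[rH_{k-1}(Z)]+o(1/n),\qquad\|\mathbb E[H_k(Z)\mid\mathcal O]\|_2\to0.$$

*In particular, $\mathbb EX^k=\mathbb EN^k+O(\sqrt\Gamma)$ and $X\Rightarrow N$.*

*Proof.* For any function $W$ of $\mathcal O$ with $|W|\le1$,

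$$\mathbb E[WrH_{k-1}(Z)]=\epsilon^{-1}\mathbb E[W(B-\tau_0)H_{k-1}(Z)]=\mathbb E[WS_k(X)],$$

where averaging over $B$ and Taylor expanding give

$$S_k(x)=-H_k(x)+\epsilon^2p_k(x)+O\big(\epsilon^4(1+|x|)^K\big)$$

for a fixed polynomial $p_k$. Thus $\mathbb E[H_k(X)\mid\mathcal O]\to0$ in $L^1$. Bounded higher moments upgrade this to $L^2$, and allow $Z$ in place of $X$.

In particular, all moments of $X$ converge to those of $N$. For $X=N$ we have $r=0$ at every $\epsilon$, which forces $\mathbb Ep_k(N)=0$. So $\mathbb Ep_k(X)\to0$, and $W=1$ gives the first claim. $\square$

Let $\mathcal E=\{|\tau|,|\tau_0|\le n^{-1/4}\}$. Chebyshev's inequality for $r$ and the exponential tails of $Z$ give $\Pr(\mathcal E^c)=O(\Gamma/\sqrt n)$.

Let $Q$ have density $\sqrt{1-\tau^2}/M(0)$ with respect to the law of $Z$, and put $Y=\epsilon^{-1}\operatorname{artanh}\tau$. Uniformly on $\mathcal E$, this density is $1+o(1)$ and

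$$Y=Z+(1+o(1))r.\tag{6}$$

Hence $Y\Rightarrow N$ under $Q$. With $\chi(u)=\mathbb E_Qe^{iuY}$, we have $M(\omega)=M(0)\chi(\omega t)$. Define

$$d(u)=\sqrt{1-|\chi(u)|^2}=2^{-1/2}\|e^{iu(Y-Y')}-1\|_2,$$

where $Y,Y'$ are independent under $Q$. The function $d$ is even and subadditive, and $|\chi|^n\le e^{-nd^2/2}$. Restricting to $|Y-Y'|\le1$ shows that, for large $n$,

$$d(u)\ge c|u|\qquad(|u|\le1).\tag{7}$$

We split (5) into $I_{\rm lo}$, over $|\omega|\le1/t$, and $I_{\rm hi}$, over the rest.

### A.2 Low frequencies

**Lemma A.3.** *We have*

$$I_{\rm lo}=2\Phi(-z_n)+z\phi(z)\left(\frac{(z^2-3)h_4}{12n}-D\right)+o(\Gamma),$$

*where $D\ge\max(cG,h_4^2/6)-o(\Gamma)$. If $\Pr(\mathcal E^c)=O(n^{-10})$, then $D=G+o(\Gamma)$.*

*Proof.* Write $g_\omega(\tau)=g_\omega(\tau_0)+g_\omega'(\tau_0)(\tau-\tau_0)+\beta_\omega$. The tangent part equals

$$s(1+\tau)e^{-(1-s)tZ}+(1-s)(1-\tau)e^{stZ}.$$

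Its expectation is $\mathbb Em_\omega(X)$, where

$$m_\omega(x)=se^{-(1-s)t(x+\epsilon)}+(1-s)e^{st(x-\epsilon)}.$$

Note that $\mathbb Em_\omega(N)=M_0$. Expand $m_\omega$ through degree six in $x$. The first two moments of $X$ and $N$ agree, and Lemma A.2 controls the others. Since $t^2=O(\sqrt\Gamma)$, we obtain

$$M-M_0=v\left(\frac{i\omega t^3h_3}3+\frac{(1-3v)t^4h_4}{24}\right)+O(v^4t^5\sqrt\Gamma)+\mathbb E\beta_\omega.\tag{8}$$

We have $g_\omega''=-4vg_\omega/(1-\tau^2)^2$, and always $|\beta_\omega|\le Kve^{t|Z|/2}$. When $|\tau_0|\le1/2$, it follows that $|\beta_\omega|\le Kv(\tau-\tau_0)^2$: use Taylor's theorem if $|\tau|\le3/4$, and the crude bound otherwise. The event $|\tau_0|>1/2$ has probability $O(e^{-c\sqrt n})$. Thus $\mathbb E|\beta_\omega|=O(v\Gamma/n)$, and

$$n|M-M_0|\le Kv^4\big(\sqrt{\Gamma/n}+\Gamma\big)=v^4\,o(\sqrt\Gamma).\tag{9}$$

By (7) and (9), uniformly for $|\omega|\le1/t$,

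$$M^n=M_0^n+nM_0^{n-1}(M-M_0)+o(\Gamma)\,v^8e^{-c\omega^2}.$$

The first two terms can be integrated over all of $\mathbb R$ at exponentially small cost. Substitute (8). The $h_3$ term is odd in $\omega$ and vanishes. The $O(\cdot)$ term contributes $o(\Gamma)$. The $h_4$ term contributes

$$(1+o(1))\frac{nt^4h_4}{24}\left(\frac{\phi(z)}{2z}\cdot\frac{z^2-3}{4z^2}+o(1)\right)=z\phi(z)\frac{(z^2-3)h_4}{12n}+o(\Gamma).$$

The last term contributes $-z\phi(z)D$, where

$$D=\frac n{z\phi(z)}\mathbb E\big[L(\tau_0)+L'(\tau_0)(\tau-\tau_0)-L(\tau)\big],\qquad L(x)=\frac1{2\pi}\int M_0^{n-1}g_\omega(x)\frac{d\omega}v.$$

By the formula for $g_\omega''$, $-L''$ is a positive multiple of the Fourier transform of a Gaussian. It is therefore positive on $(-1,1)$. It converges locally uniformly to a positive continuous function whose value at $0$ is $2\phi(z)/z$.

The bracket is thus nonnegative, and is at least $c(\tau-\tau_0)^2$ when $|\tau_0|\le1/2$. This gives $D\ge cG-o(\Gamma)$.

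The event $\mathcal E$ contributes $(1+o(1))\mathbb E[r^2;\mathcal E]$ to $D$. By Lemma A.2 and Cauchy–Schwarz,

$$|h_4|\le\sqrt{6\,\mathbb E[r^2;\mathcal E]}+o(\sqrt\Gamma),$$

so $D\ge h_4^2/6-o(\Gamma)$. Finally, if $\Pr(\mathcal E^c)=O(n^{-10})$, the crude bound on $\beta_\omega$ and $|r|\le2/\epsilon$ make $\mathcal E^c$ negligible in both $D$ and $G$. $\square$

### A.3 High frequencies

**Lemma A.4.** *We have $|I_{\rm hi}|=O(G/n+n^{-2})$. If $G=O(n^{-2})$, then with $b_n=n|h_4|/\sqrt6$,*

$$|I_{\rm hi}|\le\frac{z\phi(z)}{n^2}\big(\vartheta(b_n)+o(1)\big).$$

*If the sequence is also nonlattice, then $I_{\rm hi}=o(n^{-2})$.*

*Proof.* By (9), $M(0)^n\to e^{-z^2/2}$. Changing variables,

$$I_{\rm hi}=\frac{tM(0)^n}\pi\operatorname{Re}\int_1^\infty\frac{\chi(u)^n}{u^2+t^2/4}\,du.\tag{10}$$

Call $u$ a *resonance* if $d(u)\le n^{-1/4}$. All other frequencies together contribute $O(e^{-\sqrt n/2})$.

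*Step 1: resonances are sparse.* By (6), uniformly in $u\ge0$,

$$|\chi(u)-\mathbb Ee^{iuZ}|\le2u\sqrt G+o(1).\tag{11}$$

Also $|\mathbb Ee^{iuZ}|\le|\hat P_n(u)|$, and $|\hat P_n(u)\sin(u\epsilon)|=|\mathbb E[\tau e^{iuZ}]|=O(\epsilon)$. Hence

$$|\hat P_n(u)|\le\frac K{\operatorname{dist}(u,(2\pi/t)\mathbb Z)}.\tag{12}$$

Together with $X\Rightarrow N$, this gives $|\hat P_n|\le0.7$ on $[1,\pi/t]$ for large $n$. By (11), $d\ge1/2$ on $[1,\Lambda]$, where

$$\Lambda=\min\{\pi/t,\ 1/(20\sqrt G)\}\to\infty.$$

By subadditivity, the resonances form clusters of diameter at most $1$, separated by at least $\Lambda$. On a unit interval covering a cluster, let $u_0$ minimize $d$. Then $2d(u)\ge d(u-u_0)\ge c|u-u_0|$ by (7). So the integral of $|\chi|^n$ over each cluster is $O(n^{-1/2})$.

Summing in (10) bounds the resonant contribution by $O(1/(n\Lambda^2))=O(G/n+n^{-2})$.

*Step 2: their positions.* Now assume $G=O(n^{-2})$, so that eventually $\Lambda=\pi/t$. Clusters beyond $(2J+1)\pi/t$ contribute $O(1/(Jn^2))$. Letting $J\to\infty$ at the end, it suffices to fix $j\ge1$ and consider any sequence of resonances

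$$u=2\pi j/t+y,\qquad|y|\le\pi/t.$$

By (11), $|\mathbb Ee^{iuZ}|\to1$. Thus $e^{iuZ}$ is asymptotically constant in $L^2$, and $y$ is bounded by (12).

Let $W=e^{2\pi ijZ/t}$, a function of $\mathcal O$. Lemma A.2 gives

$$\mathbb E[Ze^{iyZ}]=\mathbb E[Z\overline We^{iuZ}]\to0.$$

The left side also equals $iye^{-y^2/2}+o(1)$, so $y\to0$. Therefore $|\hat P_n(2\pi j/t)|=|\mathbb EW|\to1$. A nonlattice sequence eventually has no such resonances, which proves the last claim.

*Step 3: their strength.* Put $\zeta=|y|+n^{-1/2}$ and write $e^{iuY}=We^{i\Theta}$, where $\Theta=yZ+u(Y-Z)$. By (6) and Lemma A.2, using $h_2=0$,

$$\|\Theta1_{\mathcal E}\|_2=O(\zeta),\qquad\mathbb E[\Theta Z;\mathcal E]=y+o(\zeta),\qquad\mathbb E[\Theta H_3(Z);\mathcal E]=-uh_4+o(\zeta).$$

Consider

$$\xi=\overline W(e^{iuY}-\chi(u))1_{\mathcal E}=\big((e^{i\Theta}-1)+\psi\big)1_{\mathcal E},\qquad\psi=1-\chi(u)\overline W.$$

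Since $d(u)^2$ is the variance of $e^{iuY}$ under $Q$, we have $\|\xi\|_2\le(1+o(1))d(u)$. As $\Pr(\mathcal E^c)=O(n^{-5/2})$, it follows that $\|\psi\|_2=O(\zeta+d(u))$.

Because $\psi$ is a function of $\mathcal O$, Lemma A.2 gives $\mathbb E[\psi H_k(Z);\mathcal E]=o(\zeta+d(u))$ for $k=1,3$. Replacing $e^{i\Theta}-1$ by $i\Theta$ changes these inner products by $O(\zeta^{3/2})$, by Hölder's inequality. Thus

$$\mathbb E[\xi Z]=iy+o(\zeta+d(u)),\qquad\mathbb E[\xi H_3(Z)]=-iuh_4+o(\zeta+d(u)).$$

The variables $Z$ and $H_3(Z)/\sqrt6$ are asymptotically orthonormal. Bessel's inequality yields

$$nd(u)^2\ge(1-o(1))ny^2+\pi^2j^2b_n^2/z^2-o(1).\tag{13}$$

The sequence of resonances was arbitrary, so (13) is uniform over this cluster. Its contribution to (10) is at most

$$(1+o(1))\frac{te^{-z^2/2}}\pi\cdot\frac{t^2}{4\pi^2j^2}\sqrt{\frac{2\pi}n}\;e^{-\pi^2j^2b_n^2/(2z^2)}$$

in absolute value. This is $(1+o(1))z\phi(z)/n^2$ times the $j$th term of $\vartheta(b_n)$. $\square$

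### A.4 Proofs of the two propositions

*Proof of Proposition 3.2.* Both claimed bounds are nonnegative, so we may pass to a subsequence with $\Delta_n\ge0$. Lemmas A.1–A.4 give

$$0\le O(\sqrt\Gamma/n)-cG+o(\Gamma)+O(n^{-2}).$$

Hence $G=O(n^{-2})$. The sharper parts of Lemmas A.3 and A.4 now give

$$\Delta_n\le\frac{|z^2-3|}{\sqrt{24}}\,b_n-b_n^2+\vartheta(b_n)+o(1),$$

and the term $\vartheta(b_n)$ is absent for nonlattice sequences. $\square$

*Proof of Proposition 3.3.* We have $\operatorname{Cov}(N^2,q(N))=\mathbb Eq''(N)=0$. So for $a\in[\frac12,2]$, the density has variance $1/a+O(|a-1|/n+n^{-2})$. By Poisson summation, passing to the lattice changes this by $O(n^{-10})$. In either case, the intermediate value theorem supplies $a_n=1+O(n^{-2})$ with variance $1$. The sequence is then standard.

Computing the likelihood ratio directly,

$$Y=Z-q'(Z)/n+O\big((1+|Z|)n^{-2}\big).$$

Since $\tau=\tanh(\epsilon Y)$, we get $\|nr+q'(Z)\|_2\to0$ and $\Pr(\mathcal E^c)=O(n^{-10})$. By Lemma A.2, $n^2G\to b^2$ and $nh_4\to k$. Lemma A.3 shows that low frequencies contribute $k(z^2-3)/12-b^2+o(1)$ to $\Delta_n$.

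The densities are nonlattice, since their derivatives are bounded in $L^1$. For them, high frequencies contribute $o(1)$.

For the mass functions, $Z\in t\mathbb Z$, so $W=1$. At $u=2\pi j/t+w/\sqrt n$, with $j$ and $w$ fixed,

$$\sqrt n\,\Theta=wZ-(\pi j/z)q'(Z)+o(1)(1+|Z|).$$

The variable $\Theta$ is symmetric under $Q$, and $\mathbb E[Nq'(N)]=\mathbb Eq''(N)=0$. Therefore

$$\chi(u)^n=(\mathbb E_Q\cos\Theta)^n\to\exp\left(-\frac{w^2}2-\frac{\pi^2j^2b^2}{2z^2}\right).$$

Dominated convergence on each cluster, justified by (13), and the tail bound in Step 2 show that high frequencies contribute $\vartheta(b)+o(1)$.

Finally, take $q$ to be a multiple of $H_4$, cut off smoothly and symmetrically far from the origin. Restore $\mathbb Eq''(N)=0$ by adding a small multiple of a fixed even bump. Then $q'$ approximates any prescribed $\pm bH_3/\sqrt6$ in $L^2(\phi)$, and $k$ approximates $\pm\sqrt6\,b$. Choosing the sign of $z^2-3$ and the maximizing $b$ gives limits arbitrarily close to $C_0(z)$ and $C(z)$. $\square$
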